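# Limits of the Equivalence between LdaPath and the 1-Norm SVM for Gaussian Classes via a Sharp Inequality for Polyhedra

Claude

*Autonomous unpublished manuscript*

LdaPath computes sparse discriminant vectors by Lasso regression on a class coding matrix. Once there are as many features as samples in general position, the end of its path sends each class to a single point, as uncorrelated Linear Discriminant Analysis (LDA) does. Its authors proposed carrying the same coding over to the 1-norm Support Vector Machine (SVM). In this paper, we determine the exponent of the dimension at which the two methods can agree. We consider the hard-margin, one-versus-rest 1-norm SVM with an intercept, and $n\to\infty$ samples from a fixed number $k$ of Gaussian classes with a common nonsingular covariance. Suppose that the classes have equal sizes and that there are between $n$ and $n^\gamma$ features, where $1<\gamma<2k-1$. We prove that, *whatever the means and the covariance*, each SVM leaves at least $n^{1-(\gamma-1)/(2k-2)-o(1)}$ samples off its margin with probability tending to one, and hence differs from the end of LdaPath. An example shows that neither exponent can be improved. Unequal classes and other two-valued codes are also covered. The lower bound rests on an inequality, with asymptotically optimal constant, for the projection of a Gaussian vector onto an arbitrary polyhedron.

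Categories and Subject Descriptors: I.5.2 [**Pattern Recognition**]: Design Methodology

General Terms: Theory

Additional Key Words and Phrases: Linear discriminant analysis, 1-norm SVM, data piling, degrees of freedom

## 1. INTRODUCTION

Assigning an embryo image to a developmental stage is a multiclass problem with more features than labeled samples. Biologists also want to know which image regions drive the decision, so sparse classifiers are preferred. For this task, Ye et al. [2008] introduced LdaPath. They constructed a coding matrix $Y_3$ for which least squares regression is equivalent to uncorrelated LDA whenever the samples are linearly independent. They then imposed an $L_1$ constraint on each column of the regression. At the end of the resulting path, all training samples of a class have the same image. This behavior is called *data piling* [Ahn and Marron 2010].

Ye et al. close by noting a resemblance to the 1-norm SVM [Zhu et al. 2003], and they propose using $Y_3$ and other codes in that method. It is natural to ask whether their equivalence extends this far. With $n$ samples and $d$ features, the step from LDA to least squares needs only $d\ge n$. How many features does the step to the 1-norm SVM need?

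For the Euclidean norm, the corresponding step is well understood. Carmichael and Marron [2017] relate the SVM to the maximal data piling direction. For independent Gaussian features, every sample is a support vector once $d$ is of order $n\log n$ [Muthukumar et al. 2021; Hsu et al. 2021], and the transition occurs at $2n\log n$ [Ardeshir et al. 2021]. Multiclass versions were given by Wang et al. [2021].

The closest work for the $L_1$-norm is that of Ardeshir et al. [2021]. For two classes, isotropic Gaussian features and no intercept, they conjectured that the transition requires $d=\omega(n\log n)$. Sharp risk bounds for isotropic features are known for minimum $L_1$-norm interpolation [Wang et al. 2022; Kur and Pathak 2026] and for the 1-norm SVM [Stojanovic et al. 2022]. Chatterji and Long [2022] bound the risk of sparse interpolators from below for a family of diagonal covariances. However, LDA is designed for correlated features, and the $L_1$-norm is not invariant under whitening. An isotropic analysis therefore cannot exclude a favorable covariance, or a favorable choice of means, for which the methods agree in a much lower dimension.

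In this paper, we show that no such choice lowers the exponent of the required dimension. Our main results are the following:

(1) We give a lower bound on the number of samples that the hard-margin 1-norm SVM fails to pile. It holds for Gaussian classes with arbitrary means and an arbitrary common nonsingular covariance. In particular, for fixed $k$, agreement with the end of LdaPath on $k$ classes needs $n^{2k-1-o(1)}$ features (Theorem 2.1 and Corollary 2.1).

(2) We prove a sharp inequality between the degrees of freedom and the mean squared residual of a Gaussian projection onto a polyhedron (Theorem 2.2). The polyhedron enters the bound only through its number of facets, which is why the covariance can be arbitrary.

(3) We give an example, with Bayes error tending to zero, that attains the exponents in (1) (Proposition 3.1).

## 2. METHODS

The data are $\{(x_i,y_i)\}_{i=1}^n$, with fixed labels $y_i\in\{1,\dots,k\}$ and $n_j$ samples in class $j$. In a *Gaussian LDA model*, the $x_i\in\mathbb R^d$ are independent, $x_i\sim N(\mu_{y_i},\Sigma)$, the matrix $\Sigma$ is positive definite, and $d\ge n$.

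We consider sequences of such models in which $n\to\infty$, $k\ge2$ is fixed, and $n_j/n\to p_j>0$. The means and the covariance may depend on $n$ in any way. A statement about every sequence is thus uniform in these parameters.

We write $X=[x_1,\dots,x_n]$, $e$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\bar\Phi$ for the standard normal tail. Logarithms are natural.

### 2.1 An Overview of LdaPath

The coding matrix of Ye et al. [2008] has entries
$$Y_3(ij)=\sqrt{n/n_j}\,\big(\mathbf 1\{y_i=j\}-n_j/n\big).$$
LdaPath regresses each column of $Y_3$ on the centered data under a constraint $\|w\|_1\le\tau$. It follows the solution as $\tau$ grows by the algorithm of Efron et al. [2004]. When $d\ge n$, the unconstrained least squares solution is not unique, and the path ends at the one with the smallest $L_1$-norm [Tibshirani 2013]. We call this vector the *endpoint* of the column.

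It costs nothing to treat any two-valued code. Let $J$ be a nonempty proper subset of the classes. Put $\sigma_i=1$ if $y_i\in J$ and $\sigma_i=-1$ otherwise, and let $\bar\sigma$ be the average of the $\sigma_i$. The endpoint for the centered code $\sigma-\bar\sigma e$ is the weight vector of
$$\min_{w,b}\ \|w\|_1\quad\text{subject to}\quad x_i^Tw+b=\sigma_i\ \text{ for all } i.\tag{1}$$
For $J=\{j\}$, this code is a positive multiple of column $j$ of $Y_3$.

### 2.2 The 1-Norm SVM with a Class Coding Matrix

The hard-margin 1-norm SVM for the same split is
$$\min_{w,b}\ \|w\|_1\quad\text{subject to}\quad \sigma_i(x_i^Tw+b)\ge1\ \text{ for all } i.\tag{2}$$
Replacing the targets $\pm1$ by the two values in a column of $Y_3$ only rescales $w$ and changes $b$. Thus (2) covers the column-by-column use of $Y_3$.

Let $N_J$ be the number of samples *off the margin*, that is, the number of strict inequalities at the solution of (2). The dual of (1) is
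$$\max_{\alpha\in\mathbb R^n}\ \sigma^T\alpha\quad\text{subject to}\quad e^T\alpha=0,\quad\|X\alpha\|_\infty\le1.\tag{3}$$
The following lemma adapts the duality criterion of Ardeshir et al. [2021] to the presence of an intercept. Its proof is in Appendix A.

**LEMMA 2.1.** *In a Gaussian LDA model, problems (1), (2) and (3) almost surely have unique solutions. If $\alpha^*$ solves (3), the following are almost surely equivalent:*

*(i) the weight vector of (2) is a positive multiple of the endpoint;*

*(ii) $N_J=0$;*

*(iii) $\sigma_i\alpha_i^*\ge0$ for all $i$.*

### 2.3 The Lower Bound

Exchanging $J$ with its complement does not change $N_J$, so we assume that $p=\sum_{j\in J}p_j\le1/2$. For a fixed $\gamma>1$, define
$$L=(\gamma-1)\log n,\qquad \theta=\frac{p\,(\gamma-1)}{2(1-p)}.\tag{4}$$
Note that $\theta<1$ exactly when $\gamma<2/p-1$. Our main result is the following theorem, proved in Appendix D.

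**THEOREM 2.1.** *Let $1<\gamma<2/p-1$ and $0<\varepsilon<1-\theta$. For every sequence of Gaussian LDA models with $n\le d\le n^{\gamma+o(1)}$,*
$$\Pr\big(N_J\ge n^{1-\theta-\varepsilon}\big)\to1 .$$
*Moreover, $\Pr(N_J=0)\le\exp(-n^{1-\theta-\varepsilon})$ for all large $n$.*

We apply the theorem to the smallest class, whose proportion $p_{\min}$ is at most $1/k$.

**COROLLARY 2.1.** *Let $1<\gamma<2/p_{\min}-1$, which holds in particular when $1<\gamma<2k-1$. For every sequence of Gaussian LDA models with $n\le d\le n^\gamma$, the probability that all $k$ one-versus-rest SVMs (2) have the directions of the corresponding LdaPath endpoints tends to zero.*

To explain the proof, let $u$ be the unit vector along $\sigma-\bar\sigma e$. Let $\mathcal W\subset\mathbb R^n$ be the space of vectors that sum to zero within each class. Put $a^*=u^T\alpha^*>0$, and let $\alpha^*_{\mathcal W}$ be the projection of $\alpha^*$ onto $\mathcal W$.

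The component $a^*u$ has the signs required by Lemma 2.1. The component $\alpha^*_{\mathcal W}$ has a uniformly random direction, so it spoils some sign unless it is short. The next proposition, proved in Appendix C, limits how short it can be.

**PROPOSITION 2.1.** *Let $\gamma>1$ and $0<\eta<1$. There is $c>0$ such that, for every sequence of Gaussian LDA models with $n\le d\le n^{\gamma+o(1)}$ and all large $n$,*
$$\Pr\Big(\|\alpha^*_{\mathcal W}\|^2\le\frac{1-\eta}{L}\,(a^*)^2\Big)\le\exp(-cn/\log n).$$

### 2.4 A Sharp Inequality for Polyhedra

After whitening, the norm constraint in (3) describes a polytope with $2d$ facets whose shape we do not control. We therefore need an estimate that holds for every shape.

Let $C\subset\mathbb R^N$ be an intersection of at most $D$ closed half-spaces, with nonempty interior. Let $\Pi_C$ be the Euclidean projection onto $C$, let $g\sim N(0,I_N)$, and fix any $z_0\in\mathbb R^N$. Define
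$$z=g-\Pi_C(g),\qquad F=\mathbb E\,g^Tz,\qquad Q=\mathbb E\|z-z_0\|^2.\tag{5}$$
The quantity $F$ is the number of degrees of freedom of the residual $z$. The following theorem is proved in Appendix B.

**THEOREM 2.2.** *For every $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, such that*
$$F\le(1+\varepsilon)\,Q\log(D/Q)\qquad\text{whenever }1\le Q\le D/K .$$

Section 3.1 shows that the leading constant 1 is optimal. The inequality is similar in spirit to Nazarov's bound $O(\sqrt{\log D})$ on the Gaussian surface area of a polyhedron (see Klivans et al. [2008]), but it involves faces of every codimension.

A standard union bound over active sets gives the leading constant 2. This is not enough here, because the constant ends up in the exponent: it would yield $k$ in place of $2k-1$. To remove the factor 2, we condition on the projected point and the active set, and split $Q$ into a mean part and a variance part. The union bound shows that the mean part alone is at least about $F/(2\log(D/Q))$. We obtain the same bound for the variance part, however ill conditioned the active normals are. The argument shows that the Lagrange multipliers have nearly the covariance of independent exponential variables, and then applies the union bound to a determinantal subsample of the active set.

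Theorem 2.2 also applies to the Lasso with an arbitrary fixed design $A$ having $d$ columns and a penalty $\lambda>0$. For a response $y=z_0+g$, the fitted vector is $y-\Pi_{C_0}(y)$, where $C_0=\{x:\|A^Tx\|_\infty\le\lambda\}$ [Tibshirani and Taylor 2012]. Taking $C=C_0-z_0$, the quantity $Q$ becomes the prediction risk. Hence the Lasso has at most $(1+\varepsilon)Q\log(2d/Q)$ degrees of freedom whenever $1\le Q\le2d/K$, for every design and every signal.

## 3. EXAMPLES

In this section, we show that the constant in Theorem 2.2 and the exponents in Theorem 2.1 are attained.

### 3.1 Sharpness of the Polyhedral Inequality

Take $C=[-t,t]^N$, $D=2N$ and $z_0=0$, with $N$ large enough that $Q\ge1$. Then $z$ is obtained from $g$ by soft thresholding. As $t\to\infty$,
$$F=2N\bar\Phi(t),\qquad Q=(2+o(1))F/t^2,\qquad\log(D/Q)=(1+o(1))t^2/2 .$$
Thus $F=(1+o(1))Q\log(D/Q)$.

### 3.2 Sharpness of the Lower Bound

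The extremal models have many independent, weakly informative features. The following proposition is proved in Appendix E.

**PROPOSITION 3.1.** *Let $\gamma>1$. Consider a sequence of Gaussian LDA models with $d=n^{\gamma+o(1)}$, $\Sigma=I$, and $\|\mu_j\|_\infty\le1/(\sqrt n\log n)$ for all $j$. Then*
$$\mathbb E\,N_J\le n^{1-\theta+o(1)} .$$

The hypotheses allow all squared distances between class means to be of order $d/(n\log^2n)$. The Bayes error then tends to zero.

For $\gamma<2/p-1$, Markov's inequality and Theorem 2.1 give $\log N_J/\log n\to1-\theta$ in probability for these models. For $\gamma>2/p_{\min}-1$, a union bound shows that all $k$ one-versus-rest SVMs agree with LdaPath with probability tending to one. Table I lists the resulting exponents for the three stage ranges studied by Ye et al. [2008] and for the six that they proposed to study.

**Table I.** Smallest exponents of $n$ over all Gaussian LDA models, for the code $Y_3$ and equal class sizes

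| classes | features needed for agreement | samples off the margin when $d=n^2$ |
|---|---|---|
| 3 | 5 | 3/4 |
| 6 | 11 | 9/10 |
| $k$ | $2k-1$ | $1-1/(2k-2)$ |

## 4. DISCUSSION

In this paper, we have determined how far the equivalence behind LdaPath extends toward the hard-margin 1-norm SVM for Gaussian classes with a common covariance. Least squares reproduces uncorrelated LDA with $n$ features. The SVM reproduces the end of LdaPath only with $n^{2/p_{\min}-1-o(1)}$ features, and no choice of means or covariance reduces this exponent.

The result also compares codes. A two-valued column whose smaller side holds a fraction $p$ of the samples has exponent $2/p-1$. Among such columns, a balanced split has the smallest exponent, and the column of $Y_3$ that isolates the smallest class has the largest.

Our statements are asymptotic, with $k$ fixed, and they determine exponents only. The proofs use Gaussianity in an essential way. They do not cover soft margins, or multiclass formulations that couple the $k$ weight vectors [Wang and Shen 2007]. Finding the exponent for such coupled formulations is a natural next problem.

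## APPENDIX

### A. Proof of Lemma 2.1

PROOF. Each of the following properties fails only within the zero set of a nonzero polynomial in $X$, so all three hold almost surely.

- (G1) $X$ has rank $n$, and any $n-1$ rows of $X$ together with $e^T$ are linearly independent.
- (G2) $\sigma^T$ is not in the span of $e^T$ and $n-2$ rows of $X$.
- (G3) For each square submatrix $X_{S,I}$ and each sign vector $s$, the system $X_{S,I}\alpha=s$, $e^T\alpha=0$ has no solution.

By (G1), problems (1) and (2) are feasible and the feasible set of (3) is bounded. By (G2), a solution of (1) has at least $n-1$ nonzero weights. Complementary slackness and (G1) then determine $\alpha^*$. By (G3), at most $n-1$ entries of $X\alpha^*$ equal $\pm1$. Every solution of (1) is supported on these entries, so it is unique by (G1).

The dual of (2) is (3) with the added constraints $\sigma_i\alpha_i\ge0$. Let $\alpha\ne0$ be an optimal vertex of this dual, with support $I$, and let $S=\{j:|(X\alpha)_j|=1\}$. Since $\alpha$ is a vertex, the rows of $X_{S,I}$ together with $e^T$ have rank $|I|$. By (G3), $|S|\le|I|-1$, so they form a square nonsingular matrix. Every solution of (2) is supported on $S$ and satisfies $x_i^Tw+b=\sigma_i$ for $i\in I$. Hence it is unique.

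By uniqueness, each of (ii) and (iii) holds exactly when (1) and (2) have the same value. In that case they have the same solution, which gives (i). Conversely, under (i), $x_i^Tw$ is constant on each side of the split. If the constraints on one side were strict, we could shift $b$ and shrink $w$. Thus (i) implies (ii). □

### B. Proof of Theorem 2.2

We need four lemmas. The first is the usual union bound, written for a set of random size.

**LEMMA B.1.** *Fix $D$ vectors in $\mathbb R^N$, and let $P_T$ be the orthogonal projector onto the span of those indexed by $T$. Let $T$ be a random index set, which may depend on $g$. For $0<\delta<1$ and $0<Q\le D$,*
$$(1-\delta)\,\mathbb E\|P_Tg\|^2\le2Q+\big(2\log(D/Q)+\log(1/\delta)\big)\,\mathbb E|T| .$$

PROOF. For a fixed set $T$, we have $\mathbb E\exp\big((1-\delta)\|P_Tg\|^2/2\big)\le\delta^{-|T|/2}$. Summing over all sets shows that the random set satisfies
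$$\mathbb E\Big[(\sqrt\delta\,Q/D)^{|T|}\exp\big((1-\delta)\|P_Tg\|^2/2\big)\Big]\le(1+Q/D)^D\le \exp(Q).$$
The claim follows from Jensen's inequality. □

The second lemma uses the formula for the expected projector under determinantal sampling [Mutný et al. 2020]. We include its short derivation.

**LEMMA B.2.** *Let $M$ have $s\ge1$ columns, let $\Gamma=M^TM$, and let $\lambda>0$. There is a random subset $T$ of the columns such that $\mathbb E|T|=\operatorname{trace}\big(\Gamma(\lambda I+\Gamma)^{-1}\big)$ and, for every fixed $x$,*
$$\mathbb E\|P_Tx\|^2\ge\frac{(x^TMe)^2}{\lambda s+\|Me\|^2}.$$

PROOF. Give $T$ the probability $\lambda^{s-|T|}\det(\Gamma_{T,T})/\det(\lambda I+\Gamma)$. These numbers sum to one, and differentiating that identity in $\lambda$ gives the formula for $\mathbb E|T|$.

The Gram determinant of the columns in $T$ together with $x$ is $\det(\Gamma_{T,T})\|x-P_Tx\|^2$. Expanding in principal minors gives
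$$\mathbb E\|x-P_Tx\|^2=\frac{1}{\det(\lambda I+\Gamma)}\det\begin{pmatrix}\lambda I+\Gamma&M^Tx\\x^TM&\|x\|^2\end{pmatrix}.$$
By the Schur complement formula, $\mathbb E\|P_Tx\|^2=x^TM(\lambda I+\Gamma)^{-1}M^Tx$. By the Cauchy–Schwarz inequality, this is at least $(x^TMe)^2/\big(e^T(\lambda I+\Gamma)e\big)$. □

**LEMMA B.3.** *Let $\xi$ have a positive, continuous, log-concave density $\rho$ on $[0,\infty)$, with mean $m$. Put $\Delta=1-m\rho(0)$. Then $\Delta\ge0$, $\mathbb E\xi^2\le2m^2$, and the standard deviation satisfies $\operatorname{sd}(\xi)\ge m(1-\sqrt{6\Delta})$.*

PROOF. A log-concave density has a nondecreasing hazard rate [Barlow and Proschan 1975]. Hence $\mathbb E(\xi-x)_+\le m\Pr(\xi>x)$ for $x\ge0$. Integrating over $x$ gives $\mathbb E\xi^2\le2m^2$.

Let $Y$ be the cumulative hazard evaluated at $\xi$. Then $Y$ is standard exponential and $Y\ge\rho(0)\xi$. So $Z=Y-\rho(0)\xi$ satisfies $0\le Z\le Y$ and $\mathbb EZ=\Delta$, which shows that $\Delta\ge0$. Since $Y$ has variance one,
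$$\rho(0)\operatorname{sd}(\xi)\ge\operatorname{Cov}(Y-Z,Y)\ge1-\mathbb E[ZY]\ge1-\sqrt{\mathbb EZ\cdot\mathbb EY^3}=1-\sqrt{6\Delta}.$$
The last claim follows because $1/\rho(0)\ge m$. □

The fourth lemma is the main step. It makes no assumption on the conditioning of $A$.

**LEMMA B.4.** *Let $A$ have $s$ linearly independent columns, and let $b\in[0,\infty)^s$ have density proportional to $\exp(-\|\pi+Ab\|^2/2)$ for a fixed vector $\pi$. Suppose that the columns are scaled so that $\mathbb Eb=e$, and put $v=\operatorname{trace}\operatorname{Cov}(Ab)$. Then $\operatorname{Cov}(b)=RR^T$ for a square matrix $R$ with*
$$\|R-I\|_F^2\le14\sqrt{vs}.$$

PROOF. Let $\rho$ be the density of $b$, and let $\rho_j$ be its $j$-th marginal. We integrate $\partial_j[(b_j-\mathbb Eb_j)\rho]$ over the orthant, as in the classical moment formulas for truncated normals [Tallis 1961]. This gives
$$\rho_j(0)\,\mathbb Eb_j=1-\big(A^TA\operatorname{Cov}(b)\big)_{jj}.$$
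Summing over $j$, we obtain
$$\sum_j\big(1-\rho_j(0)\,\mathbb Eb_j\big)=\operatorname{trace}\operatorname{Cov}(Ab).\tag{6}$$
This identity does not depend on the scaling of the columns.

Now condition on the coordinates $b_G$ in a set $G$. The remaining coordinates have a density of the same form, with a different $\pi$. Their marginals are log-concave by Prékopa's theorem. For $j\notin G$, let $m_{j|G}$ and $\Delta_{j|G}\ge0$ be the quantities of Lemma B.3 for the conditional law of $b_j$. By (6) and the law of total variance,
$$\sum_{j\notin G}\mathbb E\Delta_{j|G}=\mathbb E\operatorname{trace}\operatorname{Cov}(Ab\mid b_G)\le v .$$
We can therefore order the coordinates greedily so that, with $G=\{1,\dots,j-1\}$, we have $\mathbb E\Delta_{j|G}\le v/(s-j+1)$ for every $j$.

Let $R$ be the Cholesky factor of $\operatorname{Cov}(b)$ in this order. Then $R_{jj}^2$ is the mean squared error of the best affine prediction of $b_j$ from $b_G$. It is at least $\mathbb E\operatorname{Var}(b_j\mid b_G)$. We have $\mathbb Em_{j|G}=1$ and $\mathbb Em_{j|G}^2\le\mathbb Eb_j^2\le2$. Lemma B.3 and the Cauchy–Schwarz inequality give
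$$R_{jj}\ge\mathbb E\Big[m_{j|G}\big(1-\sqrt{6\Delta_{j|G}}\big)\Big]\ge1-\sqrt{\frac{12v}{s-j+1}} .$$
Lemma B.3 also gives $\|R\|_F^2=\sum_j\operatorname{Var}(b_j)\le s$. Hence
$$\|R-I\|_F^2\le2\sum_j(1-R_{jj})\le4\sqrt{12vs}\le14\sqrt{vs}.$$
Restoring the original order of the rows and columns does not change this norm. □

PROOF OF THEOREM 2.2. Suppose that the theorem fails for some $\varepsilon$. Then there is a sequence of instances with $Q\ge1$, $\Lambda=\log(D/Q)\to\infty$ and $F>(1+\varepsilon)Q\Lambda$. In particular, $\kappa=Q/F\to0$. We show that $F\le(1+o(1))Q\Lambda$, which is a contradiction.

*Step 1: Conditioning.* Let $a_1,\dots,a_D$ be the outer normals of the half-spaces, repeating one if there are fewer than $D$. Since $C$ has nonempty interior, the normal cone of each face is pointed. Triangulate each such cone using its own generators.

Up to a null set, $\mathbb R^N$ is then partitioned into cells
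$$\operatorname{relint}(\mathcal F)+\operatorname{cone}\{a_j:j\in S\}.$$
Here $\mathcal F$ is a face of $C$, possibly $C$ itself, and the $a_j$ with $j\in S$ form a basis of its normal space. Let $S$ be the index set of the cell containing $g$, and let $\pi=\Pi_C(g)$.

The map $g\mapsto z$ is Lipschitz, and on each cell its Jacobian is a projector of rank $|S|$. Gaussian integration by parts gives $F=\mathbb E|S|$, as in Meyer and Woodroofe [2000].

Let $A_S$ have columns $a_j$, $j\in S$. The parametrization $(\pi,b)\mapsto\pi+A_Sb$ of a cell has constant Jacobian. So, given $(\pi,S)$, we have $z=A_Sb$, where $b$ has a density of the form in Lemma B.4. Let $A$ be $A_S$ with its columns rescaled as in that lemma. Put
$$\bar z=\mathbb E[z\mid\pi,S]=Ae,\qquad v=\operatorname{trace}\operatorname{Cov}(z\mid\pi,S),$$
$$U=\mathbb E\|\bar z-z_0\|^2,\qquad V=\mathbb Ev .$$
Then $Q=U+V$. Since $g=\pi+z$, we also have $\mathbb E\,g^T(z-\bar z)=V$.

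Let $P_0$ be the projector onto $z_0^\perp$, and put $z'=P_0\bar z=P_0(\bar z-z_0)$. The projector $I-P_0$ has rank at most one, and $\sqrt U\le Q$ because $Q\ge1$. Therefore
$$\mathbb E\|z'\|^2\le U,\qquad\mathbb E\,g^Tz'\ge F-V-\sqrt U\ge(1-2\kappa)F.\tag{7}$$
From now on, $P_T$ projects onto the span of $\{P_0a_j:j\in T\}$. Lemma B.1 with $\delta=1/\Lambda$ gives, for every random set $T$,
$$\mathbb E\|P_Tg\|^2\le(2+o(1))\big(\Lambda\,\mathbb E|T|+Q\big).\tag{8}$$

*Step 2: The mean part.* Since $P_Sz'=z'$, we have $(\mathbb E\,g^Tz')^2\le U\,\mathbb E\|P_Sg\|^2$. Equations (7) and (8), with $T=S$, give
$$F\le(2+o(1))\Lambda U.\tag{9}$$

*Step 3: The variance part.* Put $\lambda=\kappa^{3/4}$. Given $(\pi,S)$, and conditionally independently of $g$, draw $T\subset S$ by Lemma B.2 with $M=P_0A$. Note that $Me=z'$. When $S$ is empty, $T$ is empty and the quotient below is read as zero. By Lemma B.2, the Cauchy–Schwarz inequality and (7),
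$$\mathbb E\|P_Tg\|^2\ge\mathbb E\frac{(g^Tz')^2}{\lambda|S|+\|z'\|^2}\ge\frac{(1-2\kappa)^2F^2}{\lambda F+U}=(1-o(1))\frac F\lambda .\tag{10}$$
The last step uses $U\le\kappa F=o(\lambda F)$.

We next bound the size of $T$. Let $\Gamma=M^TM$ and $H=\lambda\Gamma(\lambda I+\Gamma)^{-1}$. Then $H\preceq\Gamma\preceq A^TA$ and $H\preceq\lambda I$. With $R$ from Lemma B.4, we have $\|H^{1/2}R\|_F^2\le\|AR\|_F^2=v$. Thus
$$\sqrt{\lambda\,\mathbb E[\,|T|\mid\pi,S]}=\|H^{1/2}\|_F\le\sqrt v+\sqrt\lambda\,\|R-I\|_F\le\sqrt v+\Big(14\lambda\sqrt{v|S|}\Big)^{1/2}.$$
Take $L^2$ norms of both sides and use $\mathbb E\sqrt{v|S|}\le\sqrt{QF}$. Since $\lambda\sqrt{QF}=\kappa^{1/4}Q$, we obtain
$$\lambda\,\mathbb E|T|\le\Big(\sqrt V+\sqrt{14\kappa^{1/4}Q}\Big)^2=V+o(Q).$$
Combining this with (8) and (10) gives
$$F\le(2+o(1))\Lambda\,\big(V+o(Q)\big).\tag{11}$$

Adding (9) and (11) and using $U+V=Q$ yields $F\le(1+o(1))\Lambda Q$. □

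### C. Proof of Proposition 2.1

We use the convex Gaussian min-max theorem [Gordon 1988; Thrampoulidis et al. 2015], in the following form. Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. Let $\mathcal S_1,\mathcal S_2$ be compact, let $\psi$ be continuous, and put
$$\Psi=\min_{x\in\mathcal S_1}\max_{y\in\mathcal S_2}\ y^TGx+\psi(x,y),$$
$$\Psi'=\min_{x\in\mathcal S_1}\max_{y\in\mathcal S_2}\ \|x\|g^Ty+\|y\|h^Tx+\psi(x,y).$$
Then $\Pr(\Psi<c)\le2\Pr(\Psi'\le c)$ for every $c$. If the sets are convex and $\psi$ is convex-concave, then also $\Pr(\Psi>c)\le2\Pr(\Psi'\ge c)$. The minimization may include further variables, ranging with $x$ over a compact set, that enter only through $\psi$.

In our applications both values are nonnegative. Letting $c\downarrow0$ gives
$$\Pr(\Psi=0)\le2\Pr(\Psi'=0),\quad\text{and in the convex case}\quad\Pr(\Psi>0)\le2\Pr(\Psi'>0).\tag{12}$$

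PROOF. *Step 1: Reduction to a feasibility problem.* Decompose $e^\perp$ orthogonally as $\operatorname{span}(u)\oplus\mathcal B\oplus\mathcal W$. The space $\mathcal B$ consists of vectors that are constant on classes, and it has dimension $k-2$. The space $\mathcal W$ has dimension $m=n-k$. Let the columns of $O$ be an orthonormal basis of $\mathcal W$, and write $\alpha=au+\alpha_{\mathcal B}+O\beta$.

We have $\Sigma^{-1/2}Xu=\nu+g_0$ and $\Sigma^{-1/2}XO=G$, where $\nu$ is deterministic and $g_0,G$ are standard Gaussian. Moreover, $g_0$, $G$ and the restriction of $X$ to $\mathcal B$ are independent. We condition on this restriction. All bounds below are uniform in its value.

Let $P$ be the projector onto $\mathcal H=(\Sigma^{-1/2}X\mathcal B)^\perp$, which has codimension at most $k-2$ in $\mathbb R^d$. Define
$$\mathcal K=\{x:\|\Sigma^{1/2}x\|_\infty\le1\},\qquad C_t=P(t\mathcal K-\nu)\quad(t>0).$$
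The set $\mathcal K$ is a polytope with $2d$ facets and the origin in its interior, so the sets $C_t$ increase with $t$. For $a>0$, a pair $(a,\beta)$ extends to a feasible point of (3) exactly when
$$Pg_0+PG(\beta/a)\in C_{1/a}.\tag{13}$$

*Step 2: Choice of scale.* Let $f_t(\tau)=\mathbb E\operatorname{dist}(\sqrt\tau g,C_t)^2$, where $g\sim N(0,I_d)$ and $1\le\tau\le2$. This is continuous in $t$. Its limit is at least $d$ as $t\to0$, and at most $2k$ as $t\to\infty$.

Fix $\delta\in(0,1/4)$, to be chosen in terms of $\eta$. For large $n$, we can choose $t$ such that
$$f_t(1+1/L)=(1-\delta)m/L .\tag{14}$$
We claim that, uniformly for $0\le x\le1$,
$$f_t(1+x/L)\ge(1-\delta-o(1))\exp(x-1)\,m/L.\tag{15}$$

As $\omega\downarrow0$, the polytopes $(P+\omega(I-P))(t\mathcal K-\nu)$ converge to $C_t$ in the Hausdorff metric. Each has $2d$ facets and nonempty interior. Let $C$ be one of them, and let $f$ be the corresponding function. Take $\omega$ so small that $m/(2L)\le f(1+1/L)\le m/L$.

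Let $F$ and $Q$ be the quantities (5) for $C/\sqrt\tau$ and $z_0=0$. Then $f(\tau)=\tau Q$, and differentiation gives $f'(\tau)=F\ge0$. Whenever $m/L^2\le f(\tau)\le m/L$, we have $Q\ge1$, $2d/Q\ge L$, and $\log(2d/Q)\le(1+o(1))L$. Theorem 2.2 then gives
$$f'(\tau)\le(1+o(1))L\,f(\tau),$$
where the error term does not depend on $\omega$.

Integrate this inequality downward from $\tau=1+1/L$. Over an interval of length $1/L$, the function falls by a factor less than 3, so it never leaves the range in which the inequality holds. Letting $\omega\downarrow0$ proves (15).

*Step 3: Comparison.* For $r>0$, let
$$\Psi(r)=\min_{\|\beta\|\le r}\operatorname{dist}(Pg_0+PG\beta,\,C_t).$$
For $x\in\mathcal H$, the distance from $x$ to $C_t$ is the maximum of $y^Tx-\max_{x'\in C_t}y^Tx'$ over the unit ball of $\mathcal H$. Thus, given $g_0$, the value $\Psi(r)$ is a convex-concave min-max of the form above.

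In the auxiliary problem, the best $\beta$ of a given length points along $-h$, where $h\sim N(0,I_m)$. Therefore
$$\Psi'(r)=\min_{0\le s\le r}\big(\mathcal D(s)-s\|h\|\big)_+,\qquad\mathcal D(s)=\operatorname{dist}(Pg_0+sPg,\,C_t).$$

For $0\le s\le1$, the variable $\mathcal D(s)$ is a $\sqrt2$-Lipschitz function of $(g_0,g)$, and its second moment is $f_t(1+s^2)-O(1)$. By Gaussian concentration, it has sub-Gaussian deviations of constant scale about $\sqrt{f_t(1+s^2)}$. It is also $\|g\|$-Lipschitz in $s$, and $\|g\|\le2\sqrt d$ except with probability $\exp(-d/2)$.

We apply concentration on a grid of spacing $1/d$, which has polynomially many points, and also to $\|h\|$. For any fixed $\delta'>0$, the following holds except with probability $\exp(-c'n/\log n)$, for some $c'>0$. For all $x\in[0,1]$ and $s=\sqrt{x/L}$,
$$\left|\ \frac{\mathcal D(s)-s\|h\|}{\sqrt{m/L}}-\left(\sqrt{\frac{f_t(1+x/L)}{m/L}}-\sqrt x\right)\right|\le\delta'.$$

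At $x=1$, the term in parentheses is $\sqrt{1-\delta}-1<0$, by (14). On $[0,1-\eta]$, the function $\exp((x-1)/2)-\sqrt x$ has a positive minimum. By (15), the term in parentheses is therefore bounded below by a positive constant on this interval, provided that $\delta$ is small and $n$ is large. Choosing $\delta'$ small enough, we obtain
$$\Psi'\big(\sqrt{1/L}\big)=0,\qquad\Psi'\big(\sqrt{(1-\eta)/L}\big)>0 .$$
By (12), the same two statements hold for $\Psi$, except with probability $4\exp(-c'n/\log n)$.

*Step 4: Conclusion.* The first statement and (13) show that $a=1/t$ is feasible, so $a^*\ge1/t$. Write $\alpha^*_{\mathcal W}=O\beta^*$. Then
$$Pg_0+PG(\beta^*/a^*)\in C_{1/a^*}\subset C_t .$$
The second statement now forces $\|\beta^*/a^*\|^2>(1-\eta)/L$. □

### D. Proof of Theorem 2.1

PROOF. We first bound $\Pr(N_J=0)$. Fix a small $\eta>0$, and use the decomposition of Appendix C.

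Outside $J$, the entries of $u$ equal $-\sqrt{q_n/n}$, where $q_n\to p/(1-p)$. The entries of $\alpha^*_{\mathcal B}$ sum to zero there, because this vector is orthogonal to $e$ and $u$. Hence there is a class $j\notin J$ on which the constant value of $a^*u+\alpha^*_{\mathcal B}$ is at least $-a^*\sqrt{q_n/n}$.

If $N_J=0$, then $\alpha_i^*\le0$ throughout this class, by Lemma 2.1. So the entries of $\alpha^*_{\mathcal W}$ in this class are at most $a^*\sqrt{q_n/n}$. Outside the event of Proposition 2.1, the unit vector $\omega=\alpha^*_{\mathcal W}/\|\alpha^*_{\mathcal W}\|$ therefore satisfies
$$\max_{i:\,y_i=j}\omega_i\le\sqrt{\frac{q_nL}{(1-\eta)n}}=\sqrt{\frac{(2\theta+o(1))\log n}{(1-\eta)n}}.\tag{16}$$

The law of $X$ is unchanged under right multiplication by an orthogonal matrix that fixes $\mathcal W^\perp$ pointwise. Since $\alpha^*$ is unique, $\omega$ is uniform on the unit sphere of $\mathcal W$, given that it is defined. We may thus generate it from $\xi\sim N(0,I_n)$ by subtracting the class averages and normalizing.

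Except with probability exponentially small in $n$, all class averages of $\xi$ are at most 1 and $\|\xi\|\le(1+\eta)\sqrt n$. Then (16) requires all $n_j$ independent entries of $\xi$ in class $j$ to be at most
$$\sqrt{(2\theta'+o(1))\log n},\qquad\text{where }\theta'=\theta(1+\eta)^2/(1-\eta).$$
For each $j$, this has probability at most $\exp(-n^{1-\theta'-o(1)})$. Choose $\eta$ so that $\theta'<\theta+\varepsilon$. Summing over $j$ and adding the exceptional probabilities gives
$$\Pr(N_J=0)\le\exp(-n^{1-\theta-\varepsilon})\quad\text{for all large } n.\tag{17}$$

Now let $\ell=n^{1-\theta-\varepsilon}$, and suppose that the set $Z$ of samples off the margin has fewer than $\ell$ elements. Deleting inactive constraints from a convex program leaves its solution optimal. So the SVM trained without $Z$ has no sample off its margin.

For each fixed $Z$ with $|Z|<\ell=o(n)$, the remaining data follow a Gaussian LDA model with the same limiting proportions and the same $\gamma$. Apply (17), with $\varepsilon/2$ in place of $\varepsilon$, to the worst such $Z$ for each $n$. There are at most $(n+1)^\ell$ sets $Z$, so
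$$\Pr(N_J<\ell)\le(n+1)^\ell\exp\big(-(n-\ell)^{1-\theta-\varepsilon/2}\big)\to0.\qquad\square$$

### E. Proof of Proposition 3.1

We first bound the $L_1$-norm of the solution and then its Euclidean norm. This two-step use of Gaussian comparison follows Koehler et al. [2021], Wang et al. [2022] and Stojanovic et al. [2022]. The scale $1/\log(d/n)$ for the squared Euclidean norm is known from the latter two papers. We then leave out one sample at a time, as Hsu et al. [2021] do for the Euclidean SVM.

PROOF. Call an event *overwhelming* if it fails with probability $O(n^{-A})$ for every fixed $A$. Fix a small $\delta>0$, and put $\chi=\sqrt{1-\bar\sigma^2}$, so that $\chi^2\to4p(1-p)$. Define $t$ by $2d\bar\Phi(t)=n$, so that $t^2=(2+o(1))L$. Set
$$B=\frac{\chi\sqrt n}{t}\Big(1-\frac{1-\delta^2}{2L}\Big).$$

A compact set $\mathcal S$ of pairs $(w,b)$ with $\|w\|_1\le B$ contains a feasible point of (2) exactly when
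$$\Psi=\min_{(w,b)\in\mathcal S}\ \max_{\lambda\ge0,\ \|\lambda\|\le1}\ \sum_i\lambda_i\big(1-\sigma_i(x_i^Tw+b)\big)$$
is zero. After renaming the Gaussian vectors, the auxiliary value is
$$\Psi'=\min_{(w,b)\in\mathcal S}\ \max_{\lambda\ge0,\ \|\lambda\|\le1}\ \lambda^T\big(e-b\sigma+\|w\|h+\zeta\big)-\|\lambda\|\,g^Tw .$$
Here $g\sim N(0,I_d)$, $h\sim N(0,I_n)$ and $\zeta_i=-\sigma_i\mu_{y_i}^Tw$. The hypothesis on the means gives $\|\zeta\|\le B/\log n=o(\sqrt n/L)$.

Let $\tilde g$ be the soft thresholding of $g$ at level $t$. Let $\tilde h$ be obtained by clipping $h$ to $[-L^{1/4},L^{1/4}]$ and subtracting the average on each side of the split. Then $\tilde h$ is orthogonal to $e$ and $\sigma$. The following estimates hold on an overwhelming event:
$$\|\tilde g\|_1=(1+o(1))\frac nt,\qquad\|\tilde g\|^2=(1+o(1))\frac nL,\qquad|(e-\bar\sigma\sigma)^Th|\le n^{2/3},$$
and each of $\|h\|^2$, $\|\tilde h\|^2$ and $\tilde h^Th$ is $(1+o(1))n$. For the two sums involving $\tilde g$, the means are as displayed and the variances are $O(n)$, so Bernstein's inequality applies after truncating the entries of $g$ at $\log n$. The other estimates are standard tail bounds.

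We work on this event. We also use
$$g^Tw\le t\|w\|_1+\|\tilde g\|\,\|w\|,\tag{18}$$
which holds with equality when $w$ is a positive multiple of $\tilde g$.

*Step 1: The $L_1$-norm.* Take $w=B\tilde g/\|\tilde g\|_1$ and $b=\bar\sigma$. Then $\|w\|=(1+o(1))\chi/\sqrt L$. Using $\|e-\bar\sigma\sigma\|^2=n\chi^2$, we find
$$g^Tw=\chi\sqrt n\Big(1+\frac{1+\delta^2+o(1)}{2L}\Big),$$
$$\big\|e-b\sigma+\|w\|h+\zeta\big\|=\chi\sqrt n\Big(1+\frac{1+o(1)}{2L}\Big).$$
So $\Psi'=0$ for the convex set $\mathcal S=\{\|w\|_1\le B,\ b=\bar\sigma\}$. By (12), the solution of (2) has $\|w\|_1\le B$ on an overwhelming event.

*Step 2: The Euclidean norm and the intercept.* Suppose that $\|w\|_1\le B$ and that the inner maximum in $\Psi'$ vanishes at $(w,b)$. Put $r=\|w\|$. By (18), every nonzero $\lambda\ge0$ satisfies
$$\frac{\lambda^T(e-b\sigma+rh)}{\sqrt n\,\|\lambda\|}\le\chi\Big(1-\frac{1-\delta^2+o(1)}{2L}\Big)+(1+o(1))\frac r{\sqrt L}.\tag{19}$$

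Take $\lambda=e-\bar\sigma\sigma+(1+\delta)\chi L^{-1/2}\tilde h$, which is positive for large $n$. It satisfies $\lambda^T\sigma=0$ and $\lambda^Te=n\chi^2$. The left side of (19) then equals
$$\chi\Big(1-\frac{(1+\delta)^2+o(1)}{2L}\Big)+(1+\delta+o(1))\frac r{\sqrt L}.$$
Rearranging gives $r\le(1+\delta+o(1))\chi/\sqrt L$.

Next take $\lambda=(e-b\sigma)_+$ in (19). Since $r=o(1)$, we obtain $\|(e-b\sigma)_+\|^2/n\le\chi^2+o(1)$. The convex function $p(1-b)_+^2+(1-p)(1+b)_+^2$ attains its minimum $4p(1-p)$ only at $b=2p-1$. Hence $b=2p-1+o(1)$. All error terms here are uniform in $(w,b)$.

Consequently, $\Psi'>0$ when $\mathcal S$ consists of the pairs with $\|w\|_1\le B$ and $|b|\le M$ that violate at least one of
$$\|w\|<(1+2\delta)\chi/\sqrt L,\qquad|b-(2p-1)|<\delta.\tag{20}$$
Apply (12) and let $M\to\infty$. Together with Step 1, this shows that the solution of (2) satisfies $\|w\|_1\le B$ and (20) on an overwhelming event.

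*Step 3: Counting.* Let $(w',b')$ be the solution of (2) with sample $i$ deleted. It is independent of $x_i$, and Steps 1 and 2 apply to it. If sample $i$ is off the margin of the full problem, then by uniqueness the two solutions coincide, so $\sigma_i(x_i^Tw'+b')>1$.

On the overwhelming event for $(w',b')$, we have $1-\sigma_ib'\ge2p-\delta$ and $\mu_{y_i}^Tw'=o(1)$. The probability that sample $i$ is off the margin is therefore at most
$$\bar\Phi\left(\frac{(2p-2\delta)\sqrt L}{(1+3\delta)\chi}\right)+O(n^{-A})\le n^{-\theta+O(\delta)+o(1)},$$
where we take $A>\theta$ and use (4). Summing over $i$ and letting $\delta\downarrow0$ completes the proof. □
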